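# Global effect of queue feedback on the Hopf bifurcation in a fluid model of the Rate Control Protocol (RCP)

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Rate Control Protocol (RCP) sets its rate from two signals, rate mismatch and queue size. We study the fluid model in which the queue is not clipped at zero. For this model, Abuthahir, Malangadan and Raina showed that queue feedback makes the Hopf bifurcation sub-critical along one part of the stability boundary, so that unstable limit cycles exist near that part. We extend their local result to a global one. For flows with a common round-trip time and any positive protocol gains, the Hopf branch reaches every value of the bifurcation parameter in the stable range, even when the bifurcation is super-critical. At each such value it contains a periodic orbit that is not asymptotically stable and has a real non-trivial Floquet multiplier of at least one. For a fixed rate gain below $\pi/2$ and a sufficiently small queue gain, this orbit is unique among slowly oscillating single-peaked orbits and is exponentially unstable. In that regime we find its period, peak and unstable multiplier to leading order. We also prove that, for any positive gains and any finite set of positive round-trip times, a large initial queue produces unbounded oscillations.

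## 1. Introduction

A congestion controller acts on information that is about one round-trip time old, and a large gain can therefore make it oscillate. Linear analysis locates the gain at which this begins, and normal forms describe the small oscillations nearby. Neither method says how a locally stable controller responds to a large disturbance. We take up that question for RCP [1, 2], whose routers combine feedback on rate mismatch, with gain $a$, and feedback on queue size, with gain $\beta$.

The closest earlier work is that of Abuthahir, Malangadan and Raina [1]. They consider a single link with a common round-trip time, do not clip the queue at zero, and multiply the equations by a bifurcation parameter $\kappa$. Stability is lost at a value $\kappa_c$ through a Hopf bifurcation with scaled frequency $\Theta\in(0,\pi/2)$; the stability condition also appears in [3]. They find that the bifurcation is sub-critical for $\Theta<\Theta_h\approx1.1297$ and super-critical for $\Theta>\Theta_h$. This gives an unstable cycle when $\Theta<\Theta_h$ and $\kappa$ is just below $\kappa_c$.

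A different, small-buffer model treats the queue as a function of the load. Local bifurcation results for it are in [4, 5], and sufficient conditions for global stability are in [6]. With $\beta=0$, the model of [1] reduces to Wright's equation, whose equilibrium attracts every positive rate up to the Hopf point [7].

We show that the damage done by queue feedback in the model of [1] is not confined to the sub-critical part of the boundary. Call a periodic solution a *simple cycle* if the rate has exactly two critical points per period, both non-degenerate, and successive critical points are more than one round-trip time apart. For all $a,\beta>0$ we prove the following.

- For every $\kappa>0$, and also with heterogeneous round-trip times, a large initial queue leads to unbounded oscillations (Theorem 1).
- With a common round-trip time, the Hopf branch contains, for **every** $\kappa\in(0,\kappa_c)$, a simple cycle that is not asymptotically stable. Every super-critical branch therefore turns back, and it does so before $\kappa=a/\beta$ (Theorem 2, our main result).
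- With a common round-trip time, $\kappa a<\pi/2$ fixed and $\kappa^2\beta$ small, there is exactly one simple cycle. It is exponentially unstable, and we determine its size to leading order (Theorem 3).

Several of our methods have classical origins. Following a nodal property along a branch is due to Rabinowitz [8], and continuing fixed points of a return map for a delay equation is due to Nussbaum [9]. Deducing uniqueness from multipliers and an index count follows Xie [10]. The spike estimates of Section 6 resemble those for Hutchinson's equation [11]. Unbounded solutions alongside a stable equilibrium are known for another delayed logistic equation [12].

The main new step is in Section 4. The queue term shifts the level at which the rate stops rising or falling, so the usual sign argument for slow oscillation is not available. We replace it by energy estimates that use periodicity.

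Section 2 sets up the model, and Section 3 examines global stability. Section 4 studies the shape of the cycles. Section 5 contains the global bifurcation analysis, Section 6 treats weak queue feedback, and Section 7 concludes.

## 2. RCP model

Let $\nu$ flows, with round-trip times $T_j>0$ of mean $\tau$, share a link of capacity $C$. The rate $R>0$ and the queue $q$ satisfy

$$
\dot R=\frac{\kappa R}{C\tau}\Big(a\Big(C-\sum_jR(t-T_j)\Big)-\beta\frac{q}{\tau}\Big),\qquad
\dot q=\kappa\Big(\sum_jR(t-T_j)-C\Big). \tag{1}
$$

Unless stated otherwise, $a,\beta,\kappa>0$. As in [1, 3], the second equation applies for all real $q$. We make no claim about the switched model of [2], which enforces $q\ge0$. Initial rate histories are continuous and positive, and the method of steps gives a solution for all $t\ge0$.

Measure time in units of $\tau$, let $R^*=C/\nu$, and put

$$
x=\log\frac R{R^*},\qquad y=-\frac{\kappa\beta q}{C\tau},\qquad \alpha=\kappa a,\qquad b=\kappa^2\beta,\qquad \gamma=\frac b\alpha .
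$$

Write $N=\alpha e^x$ and $g=N-\alpha$. Then (1) becomes

$$
x'=y-\bar g,\qquad y'=-\gamma\bar g,\qquad \bar g(t)=\frac1\nu\sum_j g(t-T_j/\tau). \tag{2}
$$

Since $g>-\alpha$, we always have $y'\le b$ and $x'\le y+\alpha$. The function $p=x-y/\gamma$ satisfies

$$
p'=y=\gamma(x-p). \tag{3}
$$

**Common round-trip time.** In this case $\bar g(t)=g(t-1)$, and the characteristic equation is $\lambda^2e^\lambda+\alpha\lambda+b=0$. Define $\Theta\in(0,\pi/2)$ by $\sin^2\Theta/\cos\Theta=a^2/\beta$, and let $\kappa_c=\Theta\sin\Theta/a$. The value $\kappa=\kappa_c$ corresponds to the Hopf curve

$$
\mathcal H=\{(\alpha,b)=(\Theta\sin\Theta,\ \Theta^2\cos\Theta):0<\Theta<\pi/2\}.
$$

The pair $(\Theta,\kappa/\kappa_c)$ is a global coordinate system on the quadrant $\alpha,b>0$. Hence the regions $\Omega_-=\{\kappa<\kappa_c\}$ and $\Omega_+=\{\kappa>\kappa_c\}$ are path connected.

We use two results from [1].

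**(L1)** For $\kappa<\kappa_c$, all characteristic roots have negative real part. At $\kappa_c$, a simple pair $\pm i\Theta$ crosses the imaginary axis transversally from left to right, and the other roots have negative real part.

**(L2)** At $\Theta=\pi/3$, the Lyapunov coefficient $\operatorname{Re}c_1(0)$ is positive. Indeed, the formula in [1, Section 5.1] gives a positive multiple of $45\sqrt3/2-10\pi>0$.

## 3. Global stability analysis

### 3.1 With queue feedback

Here the scaled delays $T_j/\tau$ are arbitrary points of an interval $[h,H]$ with $h>0$. We show that a large queue causes a fast rebound of the rate, which in turn causes a much larger queue.

Call $t$ an *up-crossing of strength $W$* if $x(t)=0$, $x\le0$ on $[t-H,t]$, and $y(t)=W$. All thresholds below can be chosen uniformly for $(\alpha,b)$ in a compact subset of the open quadrant.

*From a queue to an up-crossing.* Suppose that $y(t_0)=-M$ and $p(t_0)\le M^2/(8b)$, with $M$ large. Put $t_1=t_0+M/b$. On $[t_0,t_1]$ we have $y\le-b(t_1-t)\le0$, so (3) gives

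$$
x(t)\le p(t)\le-\frac{3M^2}{8b}+\frac b2(t_1-t)^2 .
$$

Thus $x<-1$ on $[t_1-H,t_1]$. For as long as $x$ then stays below $-1$, we have $y'\ge b/2$ and $y\le x'\le y+\alpha$. So $x$ reaches $-1$ at a first time $t_2>t_1$, and

$$
\frac{3M^2}{8b}-1\le\int_{t_1}^{t_2}(y+\alpha)_+\,dt\le\frac{(y(t_2)+\alpha)_+^2}{b}.
$$

For large $M$ this gives $y(t_2)\ge M/2$. After $t_2$, $y$ increases and $x'\ge y$ until $x$ reaches zero. There is therefore an up-crossing of strength at least $M/2$.

*From an up-crossing to a queue.* Suppose that $0$ is an up-crossing of large strength $W$. On $[0,h]$ we have $\bar g\le0$, so $x(t)\ge Wt$. At $t_0=h+H$,

$$
y(t_0)\le W+bt_0-b\,\frac{e^{hW}-1}{W},\qquad p(t_0)\le t_0(W+bt_0).
$$

The previous step now applies with $M=-y(t_0)\ge2e^{hW/2}$. Hence there is a threshold $W_*$ with the following property. An up-crossing of strength $W_0\ge W_*$ is followed by infinitely many more, spaced at least $h+H$ apart, whose strengths satisfy

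$$
W_{k+1}\ge e^{hW_k/2}\ge2W_k. \tag{4}
$$

Finally, if $y(0)=-M$ and $x(0)$ is bounded above, then $p(0)=x(0)+M/\gamma\le M^2/(8b)$ for large $M$. We have proved the following.

**Theorem 1.** *Let $a,\beta,\kappa>0$, and let the round-trip times be arbitrary positive numbers. For every $R_0>0$ there is $q_0>0$ such that each solution of (1) with $R(0)\le R_0$ and $q(0)\ge q_0$ satisfies*

$$
\liminf_{t\to\infty}R=0,\qquad \limsup_{t\to\infty}R=\limsup_{t\to\infty}q=\infty,\qquad \liminf_{t\to\infty}q=-\infty .
$$

*The rate attains values of at least $R^*e^{hW_k}$, where the $W_k$ satisfy (4). In particular, the equilibrium is never globally attractive.*

### 3.2 Without queue feedback

Let $\beta=0$, with a common round-trip time. Then $z=R/R^*-1$ solves Wright's equation

$$
z'(t)=-\alpha z(t-1)\big(1+z(t)\big). \tag{5}
$$

Van den Berg and Jaquette [7] proved that, for $0<\alpha\le\pi/2$, every solution with $z>-1$ tends to zero. By Theorem 1, this global convergence is lost for every $\beta>0$.

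## 4. Shape of the limit cycles

From now on the round-trip time is common. Consider a non-constant $T$-periodic solution of (2). We call it *weakly simple* if there are times $m$ and $n$ such that

$$
n-m\ge1,\qquad m+T-n\ge1,\qquad x'\le0\text{ on }[m,n],\qquad x'\ge0\text{ on }[n,m+T].
$$

It is a *simple cycle* if, in addition, both lengths exceed $1$, $x'\neq0$ inside both intervals, and $x''(m)<0<x''(n)$.

Simplicity is an open condition, while weak simplicity passes to non-constant limits. Our first aim is to show that the two notions coincide.

### 4.1 Turning points and an energy bound

Fix a weakly simple solution. By (2) and (3), $g$ and $y$ have mean zero, so $g(n)<0<g(m)$. Also

$$
p(t)=\gamma\int_0^\infty e^{-\gamma\sigma}x(t-\sigma)\,d\sigma,
$$

so $x(n)<p<x(m)$. Since $x'(m)=x'(n)=0$ and $y=\gamma(x-p)$,

$$
g(m-1)=y(m)>0,\qquad g(n-1)=y(n)<0. \tag{6}
$$

It follows that both lengths exceed $1$. From $x''(t)=-(g'+\gamma g)(t-1)$ we also get

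$$
x''<0\text{ on }[m,m+1],\qquad x''>0\text{ on }[n,n+1]. \tag{7}
$$

Define

$$
\Phi(\xi)=b(e^\xi-1-\xi),\qquad E(d)=\sqrt{2\Phi(-d)},\qquad D=-x(n),\qquad \rho=b(1-e^{-D}).
$$

Then $\Phi'(x)=\gamma g$ and $y'\le\rho$. The inequality $(1-e^{-d})^2\le2(e^{-d}-1+d)$, valid for $d\ge0$, gives $E'\le\sqrt b$ and $\rho\le\sqrt b\,E(D)$.

Let $r\in(n,m+T)$ be a zero of $x$. Because $y'(t+1)=-\gamma g(t)$, the maximum of $y$ is $y(r+1)$. Put $Z(t)=(y(t+1)-\rho)_+$. By (6), $Z(n)=0$ and $g\le0$ on $[n-1,r]$. On $[n,r]$ we thus have $x'\ge y_+\ge Z$, and so

$$
(Z^2/2)'=-\gamma gZ\le-\big(\Phi(x)\big)' .
$$

Integrating gives $Z(r)\le E(D)$. Therefore

$$
\max y\le(1+\sqrt b)\,E(D). \tag{8}
$$

### 4.2 The rate cannot stall

It remains to exclude a zero of $x'$ inside a monotone phase. The idea is that the motion after such a zero is too slow to complete the cycle.

Let $[c,c']$ be one of the two phases. Put $(u,\hat g,\hat y)=(-x',g,y)$ if it is $[m,n]$, and $(u,\hat g,\hat y)=(x',-g,-y)$ if it is $[n,m+T]$. Let $\theta=\gamma\hat g/N$. In both cases

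$$
u(t)=\hat g(t-1)-\hat y(t),\qquad \hat y'(t)=-\gamma\hat g(t-1),\qquad u'(t)=\big[N(\theta-u)\big](t-1). \tag{9}
$$

On $[c,c']$ we have $u\ge0$, and both $\hat g$ and $\theta$ are non-increasing.

Suppose that $u$ vanishes in $(c,c')$. By (7), there is a first zero $s$, and $s>c+1$. Necessarily $u'(s)=0$. Set

$$
\varepsilon=\hat g(s-1)=\hat y(s),\qquad \ell=N(s-1),\qquad \theta_0=\frac{\gamma\varepsilon}{\ell},\qquad U=\theta_0+\gamma\varepsilon .
$$

By (9), $\theta_0=u(s-1)>0$, so $\varepsilon>0$.

*Before the stall.* Let $u$ attain its maximum over $[c,s]$ at $t_*$. By (7), $t_*\ge c+1$, and

$$
u(t_*)=\int_{t_*-1}^{s-1}N(u-\theta)\,dt<u(t_*)\int_c^{s-1}N\,dt .
$$

Hence

$$
\int_c^{s-1}N\,dt>1. \tag{10}
$$

It follows that $\hat y(c+1)=\varepsilon+\int_c^{s-1}N\theta\,dt>\varepsilon+\theta_0$. On $[c-1,c]$ we have $\hat g\ge\hat g(c-1)=\hat y(c)>0$, so $\hat y(c+1)\le(1-\gamma)\hat y(c)$. Consequently $\gamma<1$, and

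$$
\hat y(c+1)>U,\qquad \hat y(c)>k(\ell)\,U,\qquad k(\ell)=\frac{\ell+\gamma}{\gamma(1-\gamma)(1+\ell)}. \tag{11}
$$

The function $k$ is increasing. Also, $\hat y\ge\varepsilon$ on $[c,s]$.

*After the stall.* On $[s,s+1]$ we have $\hat y\ge(1-\gamma)\varepsilon>0$, whereas $\hat y(c')<0$ by (6). Thus $c'>s+1$, and

$$
\hat g(s)=u(s+1)+\hat y(s+1)>0. \tag{12}
$$

On $[s,c']$, (9) shows that $u'\le\gamma\varepsilon$, and that $u'(t)\le0$ whenever $u(t-1)\ge\theta_0$. So during any excursion above $\theta_0$, $u$ can increase only in the first unit of time. Since $u(s)=0$,

$$
u\le U\quad\text{on }[s,c']. \tag{13}
$$

In the falling phase this limits the depth $D$. Suppose that $D>U$, and choose $t_0\in(s,n)$ with $x(t_0)=-U$. By (12) and (13), $t_0>s+1$. On $[t_0,n]$ we then have $u'\le\gamma g(t-1)\le\Phi'(x+U)$, so $u^2/2+\Phi(x+U)$ is non-increasing. Thus, whether or not $D>U$,

$$
E(d)\le U,\qquad\text{where } d=(D-U)_+ . \tag{14}
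$$

We now reach a contradiction in each of three cases.

**Case 1: falling phase, $\alpha\le\gamma$.** By (8), (14) and $E'\le\sqrt b$,

$$
\max y\le(1+\sqrt b)^2U.
$$

Let $w=\alpha/\gamma\le1$, so that $b=\gamma^2w$ and $\ell>\alpha=\gamma w$. The Cauchy–Schwarz inequality gives

$$
(1+\gamma\sqrt w)^2\le(1+\gamma)(1+\gamma w),\qquad (1+\gamma w)^2\le(1+\gamma^2)(1+w^2).
$$

Therefore

$$
\frac{(1+\sqrt b)^2}{k(\ell)}\le\frac{(1-\gamma^2)(1+\gamma w)^2}{1+w}\le\frac{(1-\gamma^4)(1+w^2)}{1+w}<1 .
$$

So $\max y<k(\ell)U$, which contradicts (11).

**Case 2: falling phase, $\alpha>\gamma$.** Now $k(\ell)>k(\gamma)>2$, so $y(m)>2U$. Since $x(s)\le x(s-1)\le\varepsilon/\alpha$, we have $p(s)\le\varepsilon/\alpha-\varepsilon/\gamma<0$.

Put $t_1=m-y(m)/\rho$. The bound $y'\le\rho$ gives $\int_{t_1}^my\ge y(m)^2/(2\rho)$. The function $y$ is concave on $[m,m+1]$, so (11) gives $\int_m^{m+1}y>3U/2$. Hence

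$$
D>-p(t_1)=-p(s)+\int_{t_1}^sy\,dt>\frac{2U^2}{\rho}+\frac{3U}2 .
$$

In particular, $D=d+U$. By concavity, $b(1-e^{-\xi})\ge\rho\xi/D$ on $[0,D]$. Together with (14), this gives $U^2\ge2\Phi(-d)\ge\rho d^2/D$. It follows that

$$
d+U>\frac{2d^2}{d+U}+\frac{3U}2 .
$$

This is equivalent to $2d^2-dU+U^2<0$, which is impossible.

**Case 3: rising phase.** Here $\ell=\alpha-\varepsilon$ and $N\le\ell$ on $[n,s-1]$. So (10) gives $s-n>1+1/\ell$. Put $\mu=\gamma(1+1/\ell)$, so that $U=\mu\varepsilon$, and let $X=x(m)$.

By (9), $\hat y'\le-\gamma\hat y$ on $[n,s]$, so $\hat y(t)\ge\varepsilon e^{\gamma(s-t)}$ there. Also $x(s)\ge x(s-1)\ge-\varepsilon/\ell$. Hence

$$
X>p(n)=x(s)+\frac\varepsilon\gamma+\int_n^s\hat y\,dt\ge\frac\varepsilon\gamma\,(e^\mu-\mu+\gamma).
$$

For an upper bound, suppose that $X>U$. By (12) and (13), $x$ reaches $U$ later than $s+1$. From that time until $m+T$ we have $u'\le-\Phi'(x-U)$, so $u^2/2+\Phi(x-U)$ is non-increasing. Thus $b(X-U)^2\le2\Phi(X-U)\le U^2$.

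In all cases, then, $X\le U(1+b^{-1/2})$. Using $b>\gamma\ell$ and $\gamma/\ell=\mu-\gamma$, we get

$$
\frac{\gamma X}{\varepsilon}\le\mu\big(\gamma+\sqrt{\mu-\gamma}\big)\le\frac{\mu(1+\gamma)}2+\frac{\mu^2}2 .
$$

Comparing the two bounds gives $\mu^3/6<(1+\gamma)(\mu/2-1)$. This is false for $\mu\le2$. For $\mu>2$ it is also false, because the right side is less than $\mu-2<\mu^3/6$.

All three cases are excluded, which proves the following.

**Lemma 1.** *For all $\alpha,b>0$, every weakly simple periodic solution is a simple cycle.*

### 4.3 A bound on the gain

We next show that a simple cycle forces $\gamma<1$. Let $K(\sigma)=\int_0^Tg(t)g(t-\sigma)\,dt$.

Both $g\,x'$ and $g(t)y(t+1)$ are derivatives of periodic functions, and $y(t)=y(t+1)+\gamma\int_0^1g(t-\sigma)\,d\sigma$. Therefore

$$
K(1)=\int_0^Tgy\,dt=\gamma\int_0^1K(\sigma)\,d\sigma .
$$

Since $\int_0^T(e^p-1)p'\,dt=0$, the middle term equals $b\int_0^T(e^x-e^p)(x-p)\,dt$, which is positive.

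For a level $\xi\in(g(n),g(m))$, let $t_+\in(n-T,m)$ and $t_-\in(m,n)$ be the times at which $g=\xi$. Then

$$
K'(\sigma)=\int_0^Tg'(t)g(t-\sigma)\,dt=\int_{g(n)}^{g(m)}\big[g(t_+-\sigma)-g(t_--\sigma)\big]\,d\xi .
$$

Let $0<\sigma\le1$, and write $s_\pm=t_\pm-\sigma$. The integrand is negative in each of the four possible positions.

- If $s_+\ge n-T$ and $s_-\ge m$, then $g(s_+)<\xi<g(s_-)$.
- If $s_+\ge n-T$ and $s_-<m$, then $s_+<s_-$ lie in the same rising phase.
- If $s_+<n-T$ and $s_-\ge m$, then $s_-<s_++T$ lie in the same falling phase.
- If $s_+<n-T$ and $s_-<m$, then $g(s_+)<0<g(s_-)$ by (6).

Thus $K$ is strictly decreasing on $[0,1]$, and $0<K(1)<\int_0^1K$. We conclude as follows.

**Lemma 2.** *A simple cycle can exist only if $\gamma<1$, and it satisfies $K(1)\le\gamma K(0)$.*

## 5. Global Hopf bifurcation analysis

The state at time $t$ is $(x(t+\cdot),y(t))\in C[-1,0]\times\mathbb R$, with the maximum norm. We represent a simple cycle by its state at its upward zero, which we place at $t=0$. This state lies in the Banach space

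$$
\mathcal X=\{(\varphi,\eta)\in C[-1,0]\times\mathbb R:\varphi(0)=0\}.
$$

Let $\mathcal F$ be the set of triples $(\alpha,b,z)$ such that $z\in\mathcal X$ represents a simple cycle for the parameters $(\alpha,b)$.

### 5.1 Bounds on amplitude and period

Consider a sequence of simple cycles whose parameters converge in the open quadrant. By (4), the values $y(0)$ are bounded above. Since $0<\max y=y(1)\le y(0)+b$, and $0\le x\le\max y+\alpha$ on $[0,1]$, the states at time $1$ are bounded.

Suppose that the periods tend to infinity along a subsequence. Let $\delta_k>0$ be the least norm of a state on the $k$-th cycle. We may assume that $\delta_k\to\delta\in[0,\infty)$. Shift time so that this least norm occurs at $0$, and divide the solution by $\delta_k$.

By the method of steps and the Arzelà–Ascoli theorem, a subsequence converges locally uniformly on $[0,\infty)$. For $t\ge1$, the limit has states of norm at least $1$ and solves

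$$
x'=y-\alpha f(x(t-1)),\qquad y'=-bf(x(t-1)).
$$

Here $f(\xi)=(e^{\delta\xi}-1)/\delta$, or $f(\xi)=\xi$ if $\delta=0$.

The limit $x$ has at most three monotone pieces, so it is eventually monotone and of one sign. Suppose that $x\ge0$ eventually. Then $y$ is eventually non-increasing. It cannot become negative, since $x'\le y$. So $y$ converges and $f(x)$ is integrable. Monotonicity gives $x\to0$, and the first equation then gives $y\to0$. The case $x\le0$ is symmetric. This contradicts the lower bound on the norm.

The periods are therefore bounded, and the method of steps bounds the whole cycles. A subsequence converges, together with its derivatives, to a $T$-periodic solution with $T\ge2$. If this limit is non-constant, it is a simple cycle by Lemma 1.

Otherwise the limit is zero. In that case divide each cycle by $\max|x|$, noting that $|y|\le2\gamma\max|x|$ by (3). In the limit we obtain a non-zero $T$-periodic solution of the linearized system that is monotone on two complementary arcs.

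Zero is not a characteristic root. A root $i\omega$ must satisfy $\omega^4=\alpha^2\omega^2+b^2$, which has only one positive solution. So the limit is a sinusoid, and its monotonicity forces $\omega=2\pi/T\le\pi$. The equation $b+i\alpha\omega=\omega^2e^{i\omega}$ then gives $(\alpha,b)\in\mathcal H$ and $\omega=\Theta$. This proves the following.

**Lemma 3.** *The set $\mathcal F\cup(\mathcal H\times\{0\})$ is compact over every compact subset of the open quadrant. Simple cycles that shrink to a Hopf point have periods tending to $2\pi/\Theta$.*

### 5.2 Counting the cycles

Consider initial states in $\mathcal X$ for which $x'(0+)>0$, the first two positive zeros of $x$ exist and are simple, and the second exceeds $2$. Let $P$ map such a state to the state at that second zero. The map $P$ is defined on an open set of parameters and states. It is continuous, locally compact, and $C^1$ in the state.

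Simple cycles are fixed points of $P$, and the non-zero eigenvalues of $DP$ are their non-trivial Floquet multipliers [13]. A fixed point close to a simple cycle gives a periodic solution that is $C^2$-close to it, and hence simple. Thus $\mathcal F$ is relatively open in the fixed point set.

Besides additivity, we use three standard properties of the fixed point index [14, 15].

**(I1)** If a relatively open set of fixed points is compact over a compact parameter interval, then all its slices have the same index.

**(I2)** If $1$ is not an eigenvalue of $DP$, the fixed point is isolated and has index $(-1)^j$. Here $j$ counts the real eigenvalues greater than $1$, with multiplicity.

**(I3)** An asymptotically stable fixed point is isolated and has index $1$.

Call a simple cycle *exceptional* if its fixed point is not isolated, or has an index other than $1$. By (I2) and (I3), an exceptional cycle is not orbitally asymptotically stable and has a real non-trivial multiplier $\ge1$. Any compact, relatively open set of fixed points with negative index contains an exceptional one.

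By Lemma 3 and (I1), the total index of the simple cycles is constant on $\Omega_-$ and constant on $\Omega_+$. The region $\Omega_+$ contains points with $\gamma\ge1$, so by Lemma 2 the total index there is $0$.

Now fix $a,\beta$ with $\operatorname{Re}c_1(0)\ne0$, and let $\kappa$ vary near $\kappa_c$. By (L1) and the Hopf theorem [13, 16], there is exactly one small cycle of period near $2\pi/\Theta$ on one side of $\kappa_c$, and none otherwise.

- If $\operatorname{Re}c_1(0)>0$, it exists for $\kappa<\kappa_c$. It has one multiplier greater than $1$, and its other non-trivial multipliers lie inside the unit circle.
- If $\operatorname{Re}c_1(0)<0$, it exists for $\kappa>\kappa_c$ and is asymptotically stable.

This cycle is simple, because after rescaling it is $C^2$-close to a sinusoid of half-period $\pi/\Theta>1$. By Lemma 3, all other simple cycles stay away from zero. These *outer* cycles have a constant total index near $\kappa_c$, by (I1).

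Take $\Theta=\pi/3$, where (L2) applies. For $\kappa>\kappa_c$ there are only outer cycles, so their index is $0$. For $\kappa<\kappa_c$ the small cycle adds $-1$. Since $\Omega_-$ is connected,

$$
\text{the simple cycles have total index }-1\text{ at every point of }\Omega_-. \tag{15}
$$

### 5.3 Continuation of the branch

Fix arbitrary $a,\beta>0$. Let $\mathcal S$ consist of the point $(\kappa_c,0)$ and all pairs $(\kappa,z)$ that represent simple cycles. The *Hopf branch* $\mathcal C$ is the connected component of $(\kappa_c,0)$ in $\mathcal S$.

Take $\kappa_0\in(0,\kappa_c)$. By Lemmas 2 and 3, the set $\mathcal S_0=\mathcal S\cap\{\kappa\ge\kappa_0\}$ is compact. The exceptional cycles at $\kappa_0$ form a closed subset $B$.

Suppose that $\mathcal C$ does not meet $B$. In a compact metric space, each component is the intersection of the closed and open sets that contain it. So $\mathcal S_0$ splits into disjoint compact sets $\mathcal S_1\ni(\kappa_c,0)$ and $\mathcal S_2\supset B$.

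The set $\mathcal S_2$ is relatively open in the fixed point set over $\kappa\ge\kappa_0$, and its slices are empty for large $\kappa$. By (I1), its slice at $\kappa_0$ has index $0$. By (15), the slice of $\mathcal S_1$ at $\kappa_0$ has index $-1$, so it contains an exceptional cycle. This contradicts $B\subset\mathcal S_2$. Hence $\mathcal C$ meets $B$.

Finally, suppose that $\operatorname{Re}c_1(0)<0$. There are no small cycles just below $\kappa_c$. So (15) shows that the outer cycles have index $-1$ for all $\kappa$ near $\kappa_c$, and one of them is exceptional.

Combining these facts with Lemma 2 and $\gamma=\kappa\beta/a$ gives our main result.

**Theorem 2.** *Consider (1) with a common round-trip time and any $a,\beta>0$.*

1. *For every $\kappa\in(0,\kappa_c)$, the Hopf branch contains a simple cycle that is not orbitally asymptotically stable and has a real non-trivial Floquet multiplier $\ge1$.*
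2. *There is no simple cycle for $\kappa\ge a/\beta$.*
3. *Suppose that the bifurcation is super-critical, with $\operatorname{Re}c_1(0)<0$. Then the largest value of $\kappa$ on the branch is attained and lies in $(\kappa_c,a/\beta)$. For all $\kappa$ slightly above $\kappa_c$, the small stable cycle coexists with a second simple cycle. This second cycle is not orbitally asymptotically stable, and its amplitude is bounded away from zero.*

*Remarks.*

- Part 1 needs no information about the Lyapunov coefficient at the given $(a,\beta)$. It therefore covers the degenerate point $\Theta=\Theta_h$.
- In part 2, $a/\beta$ cannot be replaced by a smaller fixed multiple of itself, since $\kappa_c\beta/a=\Theta\cot\Theta\to1$ as $\Theta\to0$.
- Part 1 does not exclude a multiplier equal to $1$. The next section excludes it for weak queue feedback.

## 6. Weak queue feedback

Fix $\alpha\in(0,\pi/2)$ and let $\gamma\to0$. Then $\Theta\to\pi/2$ and $\kappa/\kappa_c\to2\alpha/\pi<1$, so (15) applies. We show that every simple cycle is a tall spike with exactly one unstable multiplier. The estimates hold along any sequence of simple cycles with $\gamma\to0$, and so they are uniform.

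### 6.1 The amplitude diverges

Let $\delta=g(m)-g(n)$. By Lemma 2,

$$
2(1-\gamma)\int_0^Tg^2\,dt\le\int_0^T\big(g(t)-g(t-1)\big)^2dt\le\delta\int_0^T|g'|\,dt=2\delta^2. \tag{16}
$$

Suppose that $\delta\to\delta_0<\infty$ along a subsequence. Centre time at $m$ or $n$, choosing one where $|g|\ge\delta/2$. At that point $|y|\le\delta$ by (6), and $|y'|\le\gamma\delta$ everywhere. So, along a further subsequence, $y/\delta$ tends to a constant $Y$, and $g/\delta$ tends locally uniformly to a solution on $\mathbb R$ of

$$
G'=(\alpha+\delta_0G)\big(Y-G(t-1)\big),\qquad |G|\le1,\qquad |G(0)|\ge\tfrac12 .
$$

If the periods are bounded, then $G$ is periodic with mean zero, and $Y=0$. If they tend to infinity, then $G\in L^2(\mathbb R)$ by (16). As $G$ is Lipschitz, it tends to $0$ at $\pm\infty$, and again $Y=0$.

In both cases $\alpha+\delta_0G$ is positive somewhere and solves a homogeneous linear differential equation, so it is positive everywhere. Thus $\delta_0G/\alpha>-1$ solves (5) if $\delta_0>0$, and $G$ solves the linearization of (5) if $\delta_0=0$.

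For $\alpha<\pi/2$, the zero solution of either equation is stable and globally attractive; see Section 3.2. This excludes a non-zero periodic solution, and also a non-zero solution that tends to $0$ at $-\infty$. Hence $\delta\to\infty$.

Return the upward zero to $t=0$, and put $V=\alpha+y(0)$. Then $x'\le V+b$, and $N(m-1)=\alpha+y(m)\le V+b$. So $\delta<N(m)\le(V+b)e^{V+b}$, which shows that $V\to\infty$.

### 6.2 Period and peak rate

Since $y'\le b$, we have $y\ge V/2$ on $[-V,0]$. By (6), this interval lies in the rising phase, and $x'\ge y$ on it. Thus

$$
N(t)\le\alpha e^{Vt/2}\qquad(-V\le t\le0). \tag{17}
$$

Let $I(t)=\int_{-1}^tN$. Integrating (2) gives

$$
x(t)=Vt+\frac{bt^2}2-I(t-1)-\gamma\int_{-1}^{t-1}I .
$$

By (17), $I(0)=O(1/V)$, so $x=Vt+o(1)$ on $[0,1]$.

For $\sigma\in[0,1]$, put $\zeta=\alpha e^{V\sigma}/V$. Then $I(\sigma)=(1+o(1))\zeta+o(1)$, and

$$
N(1+\sigma)=Ve^V\zeta\,e^{-(1+o(1))\zeta+o(1)},\qquad d\sigma=\frac{d\zeta}{V\zeta}. \tag{18}
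$$

It follows that $1<m<2$, $N(m)\sim Ve^{V-1}$ and $I(2)\sim e^V$.

By (17) and (18), $N\le\alpha e^{-V^2/2}$ at both ends of $[2,T-V]$. Since $N$ has no interior maximum on this interval,

$$
N\le\alpha e^{-V^2/2}\quad\text{on }[2,T-V]. \tag{19}
$$

The identity $\int_0^TN=\alpha T$ now gives $T\sim e^V/\alpha$. From (17) and (19) we then obtain

$$
\int_2^TN(t)(1+T-t)\,dt=O(1/V),\qquad \int_2^{T-1}N\,dt=O(e^{-V/2}). \tag{20}
$$

Consequently $y(t)=V-\alpha-b(T-t)+o(1)$ on $[3,T]$, while $y=O(V+bT)$ on $[0,3]$. Since $y$ has mean zero,

$$
\gamma e^V\sim bT\sim2V,\qquad\text{and hence}\qquad V\sim\log(1/\gamma). \tag{21}
$$

### 6.3 Floquet multipliers

The variational equations are

$$
\varphi'=\eta-(N\varphi)(t-1),\qquad \eta'=-\gamma(N\varphi)(t-1).
$$

Take initial data in $\mathcal X$, possibly complex, of norm at most $1$. Write $\eta_0=\eta(0)$ and $J(t)=\int_{-1}^tN\varphi$. Then

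$$
\eta(t)=\eta_0-\gamma J(t-1),\qquad \varphi(t)=\eta_0t-J(t-1)-\gamma\int_{-1}^{t-1}J. \tag{22}
$$

*Across the spike.* By (17) and (22), $\varphi=\eta_0t+o(1)$ on $[0,1]$. One more step gives

$$
\varphi(1+\sigma)-\eta_0=O\big((\sigma+o(1))(1+\zeta)\big)\qquad(0\le\sigma\le1).
$$

For fixed $\zeta$ we have $\sigma\to0$. Dominated convergence in (18) therefore gives $J(2)=(\eta_0+o(1))e^V$. Also, $J=O(e^V)$ on $[-1,2]$.

*After the spike.* Let $S=\max_{[2,T]}|\varphi|$. By (20) and (22),

$$
\varphi(t)=\big(\eta_0-\gamma J(2)\big)t+O(T)+O(S/V)\qquad(2\le t\le T).
$$

By (21), $S=O(VT)$, and so $\gamma S=O(V^2)$. Using (20) and (21) again, we find

$$
\varphi(T)=-(2\eta_0+o(1))VT,\qquad \eta(T)=-(2\eta_0+o(1))V .
$$

*Return to the section.* The image of the data under $DP$ is the state at time $T$ of

$$
(\tilde\varphi,\tilde\eta)=(\varphi,\eta)-\frac{\varphi(T)}{x'(T)}\,(x',y').
$$

This pair also solves the variational equations. Since $x'(T)\sim V$, $y'(T)\sim b$ and $bT\sim2V$,

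$$
\tilde\varphi(T)=0,\qquad \tilde\eta(T)=(2\eta_0+o(1))V. \tag{23}
$$

Integrating backwards from $T$ gives

$$
|\tilde\varphi(t)-(t-T)\tilde\eta(T)|\le(1+T-t)\int_2^{T-1}N|\tilde\varphi|\qquad(3\le t\le T).
$$

On $[2,3]$ we have $\tilde\varphi=O(Ve^{2V})$. By (19), this interval contributes $o(1)$ to the integral. By (20), the rest contributes $o(\tilde S)$, where

$$
\tilde S=\max_{3\le t\le T}\frac{|\tilde\varphi(t)|}{1+T-t}.
$$

Hence $\tilde S\le2|\tilde\eta(T)|+o(1)$, and

$$
\tilde\varphi(T+t)=\tilde\eta(T)\,(t+o(1))+o(1)\qquad(-1\le t\le0). \tag{24}
$$

By (23) and (24), the operator $DP/(2V)$ converges in norm to the rank-one projection $(\varphi,\eta_0)\mapsto\eta_0\,(t\mapsto t,\ 1)$. So it has exactly one eigenvalue near $1$, and that eigenvalue is simple and real.

Now let $\Lambda$ be any eigenvalue of $DP$ with $|\Lambda|\ge1$, and take a unit eigenvector. Then $\tilde\eta(T)=\Lambda\eta_0$, and (24) gives $\varphi(t)=\eta_0t+o(1)$ on $[-1,0]$. Hence $|\eta_0|\ge1/2$, and (23) gives $\Lambda\sim2V$. So $\Lambda$ is the eigenvalue just found.

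Every simple cycle is therefore isolated and has index $-1$. By (15), there is exactly one. Together with Section 6.2, this proves the following.

**Theorem 3.** *Consider (1) with a common round-trip time, and fix $\alpha=\kappa a\in(0,\pi/2)$. For all sufficiently small $b=\kappa^2\beta>0$ there is exactly one simple cycle, up to a shift in time. It has one simple real multiplier $\Lambda>1$, and its other non-trivial multipliers lie inside the unit circle. As $b\to0$, with $L=\log(\alpha/b)$,*

$$
\text{period}\sim\frac{2L}{b}\,\tau,\qquad \max R\sim\frac{2L^2}{e\,b}\,R^*,\qquad \Lambda\sim2L .
$$

*Discussion.* For weak queue feedback, $\Theta$ is near $\pi/2$, where the local analysis of [1] finds only stable cycles. Theorem 3 shows that an unstable cycle exists there as well. Its amplitude tends to infinity as the queue gain vanishes, which reconciles Theorem 2 with the global stability that holds at $\beta=0$.

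## 7. Conclusions

For the unclipped fluid model of RCP with a common round-trip time, the sign of the Lyapunov coefficient decides only the direction in which the Hopf branch starts. Whenever queue feedback is present, the branch crosses the whole stable range. A locally stable equilibrium therefore always coexists with a periodic orbit that is not asymptotically stable. Unbounded solutions also exist, for any round-trip times. Within this model, the results strengthen the recommendation of [1] to use rate mismatch alone.

We have proved uniqueness and exponential instability of the simple cycle only for weak queue feedback. Whether they hold throughout the stable region remains open. Continuation of the branch with heterogeneous delays, and the corresponding questions for the model that enforces $q\ge0$, are also left for future work.
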